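# On the Onset of Non-robustness in ReLU Networks: Standard GD Can Stay Robust for Exponentially Long

Claude

*Autonomous unpublished manuscript*

## Abstract

On nearly orthogonal data, gradient flow that fits a depth-2 ReLU network is known to converge to a non-robust classifier, whatever the width and the initialization. We ask whether this failure must appear within a feasible amount of training, and prove that it need not. We train both layers by plain gradient descent, starting from Gaussian hidden weights, a common negative bias and zero output weights. For every dataset on the sphere with separated classes, and every large enough width $k$, all iterates up to time $\exp(\sqrt k)$ are robust. If inputs are normalized, their robustness margin is within a factor $1-\varepsilon$ of the best possible. For fixed separation and $\varepsilon$, polynomial width suffices. On nearly orthogonal data we also find the rate at which robustness is then lost, which is $\Theta((\ln t)^{-1/4})$. Conversely, under gradient flow no network of polynomial norm that fits such data stays robust for more than exponential time.

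## 1 Introduction

Neural networks trained by gradient methods are usually vulnerable to small input perturbations, even when the same architecture can represent a robust classifier. A leading theoretical explanation blames the implicit bias of the optimizer. Vardi, Yehudai and Shamir [1] consider $n$ nearly orthogonal points of norm $\sqrt d$. Some depth-2 ReLU network classifies these points with robustness margin $\Omega(\sqrt d)$, yet gradient flow (GF) converges to a network whose margin is $O(\sqrt{d/n})$. Frei et al. [2] prove an analogous result for clustered data. Both theorems hold for every width and every initialization from which the data are fitted.

These theorems describe the limit of infinite training time, and leave the following question open.

> *Must standard training of a depth-2 ReLU network produce a non-robust classifier in feasible time? Or can gradient descent (GD), started from a data-independent random initialization and run on the clean loss, find a robust one?*

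Our answer builds on an idea of Smorodinsky, Gimpelson and Safran [3], who analyze two neurons trained on two points. Once each neuron is active on a single point, a combination of its weight and bias is conserved, while the margins obey an exponential recursion and grow like $\ln t$. The initialization therefore controls the decision boundary for exponentially long. In [3] the limit is robust, so this memory is harmful. When the limit is non-robust, the same memory can be put to use: we store an activation threshold in the initial biases, and training needs exponential time to overcome it.

We study the network and the objective
$$
\Phi(\theta;x)=\sum_{j=1}^k v_j\,[w_j\cdot x+b_j]_+,\qquad \mathcal L(\theta)=\frac1n\sum_{i=1}^n\exp\big(-y_i\Phi(\theta;x_i)\big), \tag{1}
$$
where all parameters are trained. Given $B>0$, our initialization is
$$
w_j\sim\mathcal N(0,I_d/d)\ \text{ independently},\qquad b_j=-B,\qquad v_j=0. \tag{2}
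$$

We prove three results.

- **GD finds robust networks.** On every dataset with separated classes, all iterates $1\le t\le\exp(\sqrt k)$ follow the nearest-neighbor rule, up to a small slack (Theorem 5.1). This gives margin $\Omega(\sqrt d)$ in the settings of both [1] and [2].
- **Robustness is lost slowly.** On nearly orthogonal data, the margin decays from $\Theta(\sqrt d)$ to $\Theta(\sqrt{d/n})$ at the rate $(\ln t)^{-1/4}$ (Theorem 5.4).
- **The delay is at most exponential.** The theorem of [1] has a finite-time version that holds for every width and initialization (Theorem 3.1).

Section 2 fixes notation and recalls the asymptotic result. Section 3 gives its finite-time version. Section 4 describes the dynamics that start from (2), and Section 5 states the main theorems. Proofs appear in the appendices.

### 1.1 Related work

**Non-robustness of Standard Training.** Besides [1, 2], Li et al. [4] show that GD from a small initialization averages cluster features and is non-robust after finitely many steps. Melamed et al. [5] find adversarial directions orthogonal to the data subspace. Wang et al. [6] prove non-robustness near the usual random initialization. None of these finite-time results covers (2).

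**Provable Ways to Obtain Robustness.** Robust interpolating networks can be built by hand [1, 7]. Guarantees for trained networks typically change the activation [8, 9], refine the labels [4], or use adversarial training [10, 11]. Bombari et al. [12] bound the sensitivity of a linearized network with an even activation at a random test point.

The closest guarantee for arbitrary data is due to Zhang et al. [11]. They consider unit vectors at pairwise distance at least $\delta$, and perturbations of size $\rho<\delta/2$ that stay on the sphere. With width $\mathrm{poly}(d,n^{1/(\delta(\delta-2\rho))})$, some iterate of adversarial training has small loss against the adversary used in training. We use no adversary, require separation only between classes, and certify every iterate in our time window against every perturbation. For fixed $\rho/\delta$, our exponent of $n$ has the same order $1/\delta^2$. It grows faster than theirs as $\rho\to\delta/2$.

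**Sparse Activations.** Shifted ReLUs have been used to reduce the cost of training [13]. That Gaussian projections with a high threshold detect proximity is the basis of spherical-cap filters [14] and of expand-and-sparsify representations [15]. Lemma B.1 is an estimate of this familiar kind. The robustness of nearest-neighbor and kernel rules on separated data is studied in [16]. Exponential recursions for margins on nearly orthogonal data also appear in [17].

## 2 Preliminaries and Notation

### 2.1 Notation and Terminology

The *robustness margin* of $\theta$ is
$$
\gamma(\theta)=\min_{i}\ \inf\{\|\Delta\|:\ y_i\Phi(\theta;x_i+\Delta)\le0\},
$$
and it is defined in the same way for any other classifier. For nonzero vectors, $D(x,x')=\big\|x/\|x\|-x'/\|x'\|\big\|$ is the distance between their directions.

GD is the iteration $\theta^{(t+1)}=\theta^{(t)}-\eta\nabla\mathcal L(\theta^{(t)})$, with the ReLU derivative at zero set to zero. GF is any absolutely continuous solution of $\dot\theta\in-\partial^\circ\mathcal L(\theta)$, where $\partial^\circ$ is the Clarke subdifferential. The symbols $\lesssim,\gtrsim,\asymp$ and $O,\Omega,\Theta$ hide absolute constants.

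### 2.2 Preliminaries on KKT Points

**Assumption 2.1.** All inputs have norm $\sqrt d$, each label occurs at least $n/3$ times, and $\nu:=1+\max_{i\ne l}|x_i\cdot x_l|$ satisfies $n\nu\le(d+1)/3$.

**Theorem 2.2** ([18, 19] and [1]). *If $\mathcal L(\theta(t_0))<1/n$ for some $t_0$, then GF converges in direction to a KKT point $\theta^\star$ of*
$$
\min_\theta\tfrac12\|\theta\|^2\quad\text{s.t.}\quad y_i\Phi(\theta;x_i)\ge1\ \text{ for all }i.
$$
*Under Assumption 2.1, every such KKT point has $\gamma(\theta^\star)=O(\sqrt{d/n})$.*

## 3 Convergence of GF to Non-robust Solutions

We first bound how long any initialization can postpone the conclusion of Theorem 2.2.

**Theorem 3.1.** *Under Assumption 2.1, run GF on a network of any width. Suppose that $\mathcal L(\theta(t_0))\le1/(3n)$, and let $H=\sqrt{d+1}\,\|\theta(t_0)\|^2$. Then, for an absolute constant $C$,*
$$
\gamma(\theta(t))\le16\sqrt{d/n}\qquad\text{for all }t\ge t_0+\exp\big(CnH\ln(nH)\big).
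$$

The proof, in Appendix C, uses the perturbation direction of [1]. In place of the KKT conditions, it decomposes each neuron from the last time its output weight vanished. The rest of the paper shows that the exponential in this bound cannot be replaced by a polynomial.

## 4 The Optimization Dynamics of GD

This section describes the trajectory on nearly orthogonal data. Formal statements are in Appendix D. Write $\tilde x=(x,1)$, $\tilde w_j=(w_j,b_j)$ and $\omega=\sqrt{d+1}$.

### 4.1 Specialization at initialization

Let $e_{ij}=[w_j^{(0)}\cdot x_i-B]_+$. Take $B$ of order $\sqrt{\ln d}$ and a suitable polynomial width. Then each training point activates many neurons, but no neuron is active on two points. The specialized state that is reached by training in [3] thus holds here from the start.

### 4.2 Dynamics of specialized neurons

A neuron that is active only on $x_i$ moves only along $\tilde x_i$. The component of $\tilde w_j$ orthogonal to $\tilde x_i$ is therefore conserved. This is the conserved quantity of [3], and in high dimension it contains almost all of the bias.

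All neurons of the point $x_i$ are described by two scalars:
$$
\tilde w_j=\tilde w_j^{(0)}+(c_i-1)\,e_{ij}\,\frac{\tilde x_i}{\omega^2},\qquad v_j=\frac{y_i\,s_i\,e_{ij}}{\omega}. \tag{3}
$$
The margin of $x_i$ is $q_i=E_ic_is_i/\omega$, where $E_i=\sum_je_{ij}^2$. Starting from $(c_i,s_i)=(1,0)$, a GD step acts by
$$
(c_i,s_i)\mapsto(c_i+h_is_i,\ s_i+h_ic_i),\qquad h_i=\frac{\eta\omega}{n}e^{-q_i}. \tag{4}
$$

### 4.3 Balanced logarithmic growth

The factor $e^{-q_i}$ slows down any point that gets ahead. As a result, all margins are comparable and grow like $\ln t$, and all $c_i$ grow like $\sqrt{\ln t}$. A perturbation can activate the neurons of many other points at once only after the learned part of (3) has become large relative to the threshold $B$. This takes exponential time.

## 5 Exponentially Slow Loss of Robustness

### 5.1 Robustness on Arbitrary Separated Data

On general data, a neuron may be active on several nearby points, so (3) is unavailable. However, the total loss still obeys a recursion of the same kind, and this is enough to preserve the thresholds.

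Fix a slack $\beta\in(0,1]$, and define
$$
\xi=\beta^2/10^4,\qquad \mathcal X=\{x:\ (1-\xi)\sqrt d\le\|x\|\le(1+\xi)\sqrt d\}.
$$

**Theorem 5.1.** *There is an absolute constant $C$ with the following property. Let*
$$
B^2\ge C\beta^{-2}\ln(2n/\beta),\qquad k\ge d\,e^{9B^2},\qquad 0<\eta\le1/k .
$$
*With probability at least $1-e^{-d}$ over (2), the following holds for all $1\le t\le e^{\sqrt k}$ and for every dataset of $n$ points in $\mathcal X$ such that $D(x_i,x_l)\ge\beta$ whenever $y_i\neq y_l$.*

1. *$\mathcal L(\theta^{(t)})\le(1+\eta ke^{-B^2}t)^{-1}$.*
2. *Let $x\in\mathcal X$ and $i$ satisfy $D(x,x_i)\le\sqrt2$, and $D(x,x_l)\ge D(x,x_i)+\beta$ for all $l$ with $y_l\ne y_i$. Then $y_i\Phi(\theta^{(t)};x)>0$.*

With the smallest allowed $B$, the required width is $d\cdot(2n/\beta)^{O(1/\beta^2)}$. The theorem and its corollaries are proved in Appendix E.

**Corollary 5.2.** *Let all inputs have norm $\sqrt d$, let $\delta\sqrt d>0$ be the distance between the two classes, and let $\varepsilon\in(0,1/2]$. Apply Theorem 5.1 with $\beta=\varepsilon\delta/6$. Then, for all $1\le t\le e^{\sqrt k}$:*

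1. *$\gamma(\theta^{(t)})\gtrsim\varepsilon^2\delta^2\sqrt d$.*
2. *The classifier $x\mapsto\Phi(\theta^{(t)};\sqrt d\,x/\|x\|)$ has robustness margin at least $(1-\varepsilon)\delta\sqrt d/2$.*

No classifier has margin above $\delta\sqrt d/2$, so the second bound is optimal up to the factor $1-\varepsilon$. Assumption 2.1 implies $\delta\ge1$. In the setting of [1], the first bound therefore gives margin $\Omega(\sqrt d)$ at polynomial width, without any normalization.

The next corollary treats test points from Gaussian clusters. With $K$ nearly orthogonal clusters, the KKT points studied in [2] are fooled by perturbations of norm $O(\sqrt{d/K})$.

**Corollary 5.3.** *Let $\mu_1,\dots,\mu_K$ be labeled vectors of norm $\sqrt d$ whose pairwise inner products are at most $d/10$, and let $\sigma\in[0,1]$. An example is drawn by choosing a mean $\mu$ uniformly, taking its label, and setting $x=(\mu+\sigma g)/\sqrt{1+\sigma^2}$ with $g\sim\mathcal N(0,I_d)$. Let $K\ln(Kd)\le n\le\mathrm{poly}(d)$, and apply Theorem 5.1 with $\beta=1/4$. Then, with probability $1-o_d(1)$ over the initialization, the sample and a fresh example $(x,y)$,*
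$$
y\,\Phi(\theta^{(t)};x+\Delta)>0\qquad\text{for all }\|\Delta\|\le\xi\sqrt d/2\text{ and all }1\le t\le e^{\sqrt k}.
$$

### 5.2 The Rate of Decay

During the time window of Theorem 5.1, the hidden layer barely moves. We now follow training beyond that regime, until the margin has dropped to the level of Theorem 2.2. For a standard Gaussian $Z$, set
$$
B=25\sqrt{\ln d},\qquad k=\big\lceil d^{10}/\Pr[Z>B]\big\rceil,\qquad\tau=d^{9.5}\ln d. \tag{5}
$$

**Theorem 5.4.** *There is an absolute constant $\varepsilon_0>0$ such that the following holds for all large $d$. Suppose that Assumption 2.1 holds with $n\nu\le d/\ln d$. Run GD from (2) with the parameters (5) and $0<\eta\le1/k$. With probability $1-O(1/d)$,*
$$
\gamma(\theta^{(t)})=\Theta\left(\sqrt d\,\Big(1+\frac{\ln(1+\eta t)}{\tau}\Big)^{-1/4}\right)
$$
*for all $t>0$ with $\ln(1+\eta t)\le\varepsilon_0n^2\tau$. The same holds for GF, with $\eta t$ replaced by the time $t$.*

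At the end of this range, the margin is $\Theta(\sqrt{d/n})$. By Proposition D.2, GF reaches loss $1/(3n)$ on this trajectory in polynomial time, while its parameters still have polynomial norm. Hence Theorem 3.1 applies, and the two theorems together show that the worst-case onset time of non-robustness is $\exp(d^{\Theta(1)})$.

Our widths are polynomial, but the exponents are large and unoptimized: (5) gives $k\le d^{323}$. Also, Theorem 3.1 is proved only for GF, and the polynomial in its exponent is larger than the one in Theorem 5.4.

## A Appendix-specific Notation

Let $q_i=y_i\Phi(\theta;x_i)$ and $\lambda_i=e^{-q_i}/n$, so that $\mathcal L=\sum_i\lambda_i$. Let $z_{ij}=\tilde w_j\cdot\tilde x_i$ and $g_j=\sqrt d\,w_j^{(0)}$. Under (2), the $g_j$ are standard Gaussian vectors.

The negative gradient of $\mathcal L$ has the components
$$
-\nabla_{v_j}\mathcal L=\sum_i\lambda_iy_i[z_{ij}]_+,\qquad-\nabla_{\tilde w_j}\mathcal L=v_j\sum_i\lambda_iy_i\sigma'_{ij}\tilde x_i. \tag{6}
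$$
Here $\sigma'_{ij}\in[0,1]$ equals $1$ if $z_{ij}>0$ and $0$ if $z_{ij}<0$. Along GF, $\dot\theta$ has this form at almost every time, and $\frac{d}{dt}\mathcal L=-\|\dot\theta\|^2$ almost everywhere [18, 20].

## B Auxiliary Lemmas

In this appendix, $\beta,\xi,B,k$ are as in Theorem 5.1. Define
$$
\Lambda=e^{\xi B^2},\qquad\epsilon_B=e^{-4B^2},\qquad \mathcal K(x,x')=\mathbb E_{w\sim\mathcal N(0,I/d)}\,[w\cdot x-B]_+[w\cdot x'-B]_+ .
$$
By taking $C$ large in Theorem 5.1, we may assume that $B$ and $\Lambda/(nB^4)$ exceed any given absolute constant. Note that $e^{\beta^2B^2}=\Lambda^{10^4}$.

Let $\psi(D)=\min\{3,\,2/(4-D^2)\}$ for $0\le D<2$, and $\psi(D)=3$ for $D\ge2$. This function is nondecreasing, with $\psi(0)=1/2$ and $\psi(\sqrt3)=2$. The derivative of $2/(4-D^2)$ with respect to $D^2$ is at least $1/8$, so
$$
\psi(D')-\psi(D)\ge\min\{1,(D'^2-D^2)/8\}\qquad\text{for }D\le\sqrt3,\ D'\ge D. \tag{7}
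$$

The first lemma shows that a negative bias makes the kernel $\mathcal K$ local.

**Lemma B.1.** *Let $x,x'\in\mathcal X$ and $D=D(x,x')$. Then $\mathcal K(x,x')\le\Lambda^{12}e^{-\psi(D)B^2}$. If $D\le\sqrt3$, then also $\mathcal K(x,x')\ge\Lambda^{-15}e^{-\psi(D)B^2}$.*

*Proof.* Let $r=\|x\|/\sqrt d$ and $r'=\|x'\|/\sqrt d$. We can write
$$
w\cdot x=r(\sigma_1Z_1+\sigma_2Z_2),\qquad w\cdot x'=r'(\sigma_1Z_1-\sigma_2Z_2),
$$
where $Z_1,Z_2$ are independent standard Gaussians, $\sigma_1^2=1-D^2/4$ and $\sigma_2=D/2$. Both $B/r$ and $B/r'$ lie between $B_-=(1-2\xi)B$ and $B_+=(1+2\xi)B$.

If $\sigma_1=0$, then $\mathcal K=0$. Otherwise, use the AM–GM inequality and the bound $\mathbb E[Z_1-m]_+^2\le\frac12e^{-m^2/2}$ for $m\ge0$. They give
$$
\mathcal K\le rr'\,\mathbb E[\sigma_1Z_1-B_-]_+^2\le e^{-B_-^2/(2\sigma_1^2)}\le e^{-\psi(D)(1-4\xi)B^2}.
$$
Since $\psi\le3$, this proves the upper bound.

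If $D\le\sqrt3$, then $\psi(D)=1/(2\sigma_1^2)\le2$. Consider the event that $|Z_2|\le1/B$ and $\sigma_1Z_1\in[B_++2/B,\,B_++3/B]$. On this event, the product defining $\mathcal K$ is at least $rr'/B^2$. Since $3/B\le\xi B$, the probability of the event is
$$
\gtrsim B^{-2}e^{-\psi(D)(1+3\xi)^2B^2}\ge B^{-2}\Lambda^{-14}e^{-\psi(D)B^2}.
$$
The lower bound follows because $\Lambda/B^4$ is large. ∎

Let $\phi_t(x)=k^{-1/2}\big([\tilde w_j^{(t)}\cdot\tilde x]_+\big)_{j\le k}$ be the normalized hidden representation at iteration $t$.

**Lemma B.2.** *With probability at least $1-e^{-d}$, all $x,x'\in\mathcal X$ satisfy $\|\phi_0(x)\|\le4$ and $|\phi_0(x)\cdot\phi_0(x')-\mathcal K(x,x')|\le\epsilon_B$.*

*Proof.* Since $k\ge4d$, the matrix with rows $g_j$ has operator norm at most $2\sqrt k$, except with probability $e^{-k/8}$. In that case, as a function of $u=x/\sqrt d$ in the ball of radius 2, the map $\phi_0$ is 2-Lipschitz and has norm at most 4. So $\phi_0(x)\cdot\phi_0(x')$ is 8-Lipschitz in each argument. By Cauchy–Schwarz, $\mathcal K$ is 2-Lipschitz in each argument.

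It therefore suffices to have accuracy $\epsilon_B/2$ on all pairs from an $(\epsilon_B/100)$-net of the ball. There is such a net of size at most $(401/\epsilon_B)^d$. For a fixed pair, the inner product is an average of $k$ independent variables with bounded sub-exponential norm. By Bernstein's inequality, it misses this accuracy with probability at most $2\exp(-\Omega(k\epsilon_B^2))$. Since $k\epsilon_B^2\ge de^{B^2}$, a union bound over the $e^{O(dB^2)}$ pairs completes the proof. ∎

## C Proof of Theorem 3.1

Shift time so that $t_0=0$. Let $R=\|\theta(0)\|$ and $R_j=\|\tilde w_j(0)\|$, so that $H=\omega R^2$. By (6), the quantity $\|\tilde w_j\|^2-v_j^2$ is constant in time, as in [21]. Hence
$$
\|\tilde w_j\|\le|v_j|+R_j. \tag{8}
$$

**Step 1: a large margin implies non-robustness.** Fix a time $t$, and let $x_i$ be a point with the smallest margin $q_i$. By symmetry, assume $y_i=1$. Set $\Delta=-\frac{11}{n}\sum_ly_lx_l$. Assumption 2.1 gives
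$$
\|\Delta\|\le11\sqrt{2d/n}\le11\omega,\qquad -y_l\,x_l\cdot\Delta\ge\frac{11}{n}(\omega^2-n\nu)\ge\frac{22\omega^2}{3n}\quad\text{for all }l.
$$
We will show that
$$
\Phi(\theta;x_i+\Delta)\le-q_i+15\,\omega R\|\theta\|. \tag{9}
$$

For a neuron with $v_j(t)\ne0$, let $t_j$ be the last time in $[0,t]$ at which $v_j=0$, or $t_j=0$ if there is none. Then $\|\tilde w_j(t_j)\|\le R_j$. By (6),
$$
\tilde w_j(t)=\tilde w_j(t_j)+\mathrm{sign}(v_j)\sum_ly_l\,\alpha_{lj}\,\tilde x_l .
$$
Each $\alpha_{lj}\ge0$ is nondecreasing on $[t_j,t]$, and it increases only while $z_{lj}\ge0$. With $S_j=\sum_l\alpha_{lj}$, we get
$$
-\mathrm{sign}(v_j)\,w_j\cdot\Delta\ge\frac{22\omega^2}{3n}S_j-11\omega R_j .
$$
In particular, if $v_j>0$, then moving from $x_i$ to $x_i+\Delta$ raises the activation by at most $11\omega R_j$.

Now let $v_j<0$. Throughout $[t_j,t]$ we have $|z_{ij}+\omega^2\alpha_{ij}|\le\omega R_j+\nu S_j$. If $\alpha_{ij}(t)>0$, apply this at the last time at which $z_{ij}\ge0$. This gives $\omega^2\alpha_{ij}(t)\le\omega R_j+\nu S_j(t)$, which is also true when $\alpha_{ij}(t)=0$. Therefore $z_{ij}(t)\ge-2\omega R_j-2\nu S_j$.

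Since $[z+z']_+-[z]_+\ge z'-[-z]_+$ and $\nu\le\omega^2/(3n)$, the activation of this neuron rises by at least $\frac{20\omega^2}{3n}S_j-13\omega R_j$. Writing $S=\sum_{j:v_j<0}|v_j|S_j$ and using Cauchy–Schwarz,
$$
\Phi(\theta;x_i+\Delta)\le q_i-\frac{20\omega^2}{3n}S+13\,\omega R\|\theta\| .
$$

Every point with $y_l=-1$ satisfies
$$
q_i\le q_l\le\sum_{j:v_j<0}|v_j|\,(\omega R_j+\omega^2\alpha_{lj}+\nu S_j).
$$
There are at least $n/3$ such points. Averaging over them gives $q_i\le\omega R\|\theta\|+\frac{10\omega^2}{3n}S$, and (9) follows.

**Step 2: the margin becomes large.** Let $Q=\ln\frac1{n\mathcal L}$. It is nondecreasing, and $1\le Q\le q_l$ for all $l$. Since $q_l(0)\le\omega R^2/2$, we also have $H\ge2$.

Let $V_l=\sum_{j:z_{lj}>0}v_j^2$. By (8), $Q\le q_l\le\omega(V_l+R\sqrt{V_l})$. Hence $\omega^2V_l\ge\frac14\min\{\omega Q,Q^2/R^2\}$. The Gram matrix of the $\tilde x_l$ has all eigenvalues at least $2\omega^2/3$, so (6) gives
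$$
\dot Q=\frac{\|\dot\theta\|^2}{\mathcal L}\ge\frac{2\omega^2}{3\mathcal L}\sum_l\lambda_l^2V_l\ge\frac{\mathcal L}{6n}\min\Big\{\omega Q,\frac{Q^2}{R^2}\Big\}. \tag{10}
$$

Next, $q_l=Q-\ln(\lambda_l/\mathcal L)$, and the entropy of the distribution $(\lambda_l/\mathcal L)_l$ is at most $\ln n$. Therefore
$$
\frac d{dt}\|\theta\|^2=4\sum_l\lambda_lq_l\le4\mathcal L\,Q\,(1+\ln n).
$$
Comparing with (10) and integrating,
$$
\omega\|\theta\|^2\le H+24n(1+\ln n)(Q+H\ln Q).
$$
So $(15\omega R\|\theta\|)^2=225H\omega\|\theta\|^2\le Q^2$ whenever $Q\ge C'nH\ln(nH)$, for a large absolute constant $C'$. In that case, (9) gives $\gamma(\theta)\le\|\Delta\|\le16\sqrt{d/n}$.

Finally, (10) implies $\frac d{dt}e^Q\ge1/(6n^2H)$. Thus $Q(t)\ge\ln(t/(6n^2H))$, which proves the theorem. ∎

## D Proofs for Section 4

This appendix works in the setting of Theorem 5.4. Let $u_i=x_i/\sqrt d$. The Gram matrix of the $u_i$ has norm at most 2. Let $N=k\Pr[Z>B]\asymp d^{10}$, and define
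$$
F_l(u,\zeta)=\sum_{j=1}^ke_{lj}\,[g_j\cdot u-B+\zeta e_{lj}]_+,\qquad\bar F_l=\mathbb EF_l .
$$

Conditioned on $e_{lj}>0$, write $e_{lj}=Y/B$. By the Mills ratio bounds, the density $f$ of $Y$ satisfies
$$
e^{-y-y^2/(2B^2)}\le f(y)\le2e^{-y}\qquad(y>0). \tag{11}
$$
Under the same conditioning, $g_j\cdot u=(B+Y/B)\,u_l\cdot u+Z'$. Here $Z'$ is a centered Gaussian of variance at most $\|u\|^2$, independent of $Y$.

**Lemma D.1.** *With probability $1-O(1/d)$, both of the following hold.*

1. *If $e_{ij}>0$, then $e_{ij}\le B$, and $g_j\cdot u_l\le B/2$ for all $l\ne i$.*
2. *$\sum_l\sup|F_l-\bar F_l|\le N/d^2$, where each supremum is over $\|u\|\le2$ and $|\zeta|\le2d$.*

*Proof.* We have $\Pr[Z>2B]\le e^{-3B^2/2}\Pr[Z>B]$. Given any value $g_j\cdot u_i\in(B,2B]$, the variable $g_j\cdot u_l$ is Gaussian with mean at most $B/4$ and variance at most 1. So the first item fails with probability $O(n^2Ne^{-B^2/32})=O(d^{-7})$.

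For the second item, the $j$th summand of $F_l$ is the image of $e_{lj}(g_j\cdot u+\zeta e_{lj})$ under the map $z\mapsto[z-Be_{lj}]_+$. This map is 1-Lipschitz and vanishes at 0. Symmetrization and the contraction inequality [22, Theorem 4.12] each cost a factor of 2. With independent random signs $\epsilon_j$, they give
$$
\mathbb E\sup|F_l-\bar F_l|\le4\,\mathbb E\sup\Big|\sum_j\epsilon_je_{lj}(g_j\cdot u+\zeta e_{lj})\Big|\le8\sqrt{k\,\mathbb E\,e_{l1}^2\|g_1\|^2}+8d\sqrt{k\,\mathbb E\,e_{l1}^4}.
$$
By (11), this is $O(d\sqrt N)$. The sum over the $n\le d$ points has expectation $O(N/d^3)$, and Markov's inequality finishes the proof. ∎

From now on, assume this event. Let $E=N/B^2$. Since $E_i=F_i(u_i,0)$, the lemma and (11) give $E_i\asymp E$ for all $i$. Define
$$
\ell_t=\ln(1+\eta tE/n),\qquad a_t=B^2\,(1+\omega\ell_t/E)^{-1/2}.
$$
For GF, read $\eta=1$ in these formulas. We have $0\le\ell_t-\ln(1+\eta t)\le\ln E=o(\tau)$ and $a_t^{-2}\asymp B^{-4}+\ell_t/\tau$. So, for large $d$ and throughout the range of Theorem 5.4,
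$$
\min\{1,\sqrt{a_t}\}\asymp\Big(1+\frac{\ln(1+\eta t)}\tau\Big)^{-1/4},\qquad\frac1{a_t}\lesssim\sqrt{\varepsilon_0}\,n. \tag{12}
$$

**Proposition D.2.** *If $\varepsilon_0$ is small enough, the following holds throughout the range of Theorem 5.4. Neurons with $e_{ij}>0$ satisfy (3), and all other neurons keep their initial values. Moreover, for all $i,l$ and $t>0$,*
$$
q_i\asymp\ell_t,\qquad B^2/c_i\asymp a_t,\qquad s_i\asymp s_l>0,\qquad 1\le c_i\le d/(4\nu).
$$

*Proof.* We first analyze the scalar system (4) on its own, with $q_i$ defined as $E_ic_is_i/\omega$. We drop the index $i$ from $c,s,h,q$.

We have $h\le1$, and each step multiplies $c-s$ by $1-h$. Thus $0\le c-s\le1\le c$, which gives $c^2\asymp1+cs$. One step increases $cs$ by $h(c^2+s^2)+h^2cs\asymp h(1+cs)$. Consequently,
$$
q^{(t+1)}-q^{(t)}\asymp\frac\eta n\big(E+\omega q^{(t)}\big)e^{-q^{(t)}} .
$$
This increment is $O(1)$, because $\omega\le E\le1/\eta$. So the increment of $e^q$ is $\asymp\frac\eta n(E+\omega q^{(t)})$. Summing, and writing $X=\eta tE/n$,
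$$
X\lesssim e^{q}-1\lesssim X(1+q). \tag{13}
$$
For GF, the system is $(\dot c,\dot s)=\frac\omega ne^{-q}(s,c)$. Then $c^2-s^2=1$ and $\frac d{dt}e^q\asymp(E+\omega q)/n$, so (13) holds as well.

Since $e^q-1\ge(e^{q/2}-1)(1+q)/2$, (13) yields $q\asymp\ln(1+X)=\ell_t$. Hence $cs\asymp\omega\ell_t/E$ and $c^2\asymp1+\omega\ell_t/E$. This proves the first three relations. By (12), $c\lesssim\sqrt{\varepsilon_0}\,n\ln d$, which is at most $d/(4\nu)$ for small $\varepsilon_0$.

It remains to check that the network follows this system. Suppose that (3) holds and $e_{ij}>0$. Then $z_{ij}=c_ie_{ij}>0$. For $l\neq i$, Lemma D.1 gives
$$
z_{lj}\le-B/2+c_iB\nu/\omega^2\le-B/4 .
$$
So the neuron is active only on $x_i$, and (6) reduces to (4). The remaining neurons are almost surely strictly inactive on all training points, and receive no gradient. The claim for GD follows by induction. For GF, the loss is smooth near the curve just described, so this curve is the unique solution. ∎

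## E Proofs for Section 5

### E.1 Proof of Theorem 5.1

Assume the event of Lemma B.2, which does not depend on the data. Write
$$
\mathcal L_t=\mathcal L(\theta^{(t)}),\qquad A_t=\eta\sum_{t'<t}\mathcal L_{t'},\qquad p=e^{-B^2/2},\qquad\kappa=kp\Lambda^{-17}\ge ke^{-B^2}.
$$
By (6), $v^{(t+1)}-v^{(t)}=\eta\sqrt k\sum_i\lambda_i^{(t)}y_i\phi_t(x_i)$. Since $v^{(0)}=0$, we have the exact formula
$$
\Phi(\theta^{(t)};x)=\eta k\sum_{t'<t}\sum_i\lambda_i^{(t')}y_i\ \phi_{t'}(x_i)\cdot\phi_t(x). \tag{14}
$$

**Step 1: the kernel stays local while $A_t$ is small.** Suppose that
$$
200\,\omega^2A_t^2\le\epsilon_B. \tag{15}
$$
We show by induction on $t'\le t$ that $\|\phi_{t'}(x)-\phi_0(x)\|\le\epsilon_B/10$ on $\mathcal X$.

If this holds up to time $t'<t$, then the representations up to that time have norm at most 5. So $\|v^{(t')}\|\le5\sqrt kA_t$. On $\mathcal X$ we have $\|\tilde x\|\le2\omega$. By (6), the hidden layer then moves by at most $2\omega\eta\mathcal L_{t'}\|v^{(t')}\|$ in Frobenius norm. Hence
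$$
\|\phi_{t'+1}(x)-\phi_{t'}(x)\|\le20\,\omega^2A_t\,\eta\mathcal L_{t'}. \tag{16}
$$
These bounds sum to at most $20\omega^2A_t^2\le\epsilon_B/10$, which completes the induction.

For $t',t''\le t$ and $x,x'\in\mathcal X$, the product $\phi_{t'}(x)\cdot\phi_{t''}(x')$ is therefore within $2\epsilon_B\le e^{-3B^2}$ of $\mathcal K(x,x')$. With $D=D(x,x')$, Lemma B.1 gives
$$
\mathbf 1[D\le\sqrt3]\ \Lambda^{-16}e^{-\psi(D)B^2}\ \le\ \phi_{t'}(x)\cdot\phi_{t''}(x')\ \le\ \Lambda^{16}e^{-\psi(D)B^2}. \tag{17}
$$

**Step 2: $A_t$ grows logarithmically.** We prove by induction that $\mathcal L_t\le1/(1+\eta\kappa t)$ for $t\le e^{\sqrt k}$. This gives the first item of the theorem. The base case is $\mathcal L_0=1$.

Suppose the bound holds at all times before $t$. We have $\eta\kappa\le1$, and $z\le2\ln(1+z)$ on $[0,1]$. Applying this to $z=\eta\kappa/(1+\eta\kappa t')$ and telescoping,
$$
A_t\le\frac2\kappa\ln(1+\eta\kappa t). \tag{18}
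$$
Thus $A_t\le4e^{B^2}/\sqrt k$. Since $k\ge de^{9B^2}$, condition (15) holds, and so does (17).

Abbreviate $\lambda_i=\lambda_i^{(t-1)}$ and $\mathcal L=\mathcal L_{t-1}\le1$. The margin increment $m_l=q_l^{(t)}-q_l^{(t-1)}$ equals
$$
m_l=\eta k\sum_i\lambda_iy_iy_l\,\phi_{t-1}(x_i)\cdot\phi_t(x_l)+y_l\sqrt k\,v^{(t-1)}\cdot\big(\phi_t(x_l)-\phi_{t-1}(x_l)\big).
$$
By (15) and (16), the last term is at most $\eta k\mathcal L\epsilon_B$ in absolute value. Hence $|m_l|\le2\eta k\mathcal L\Lambda^{16}p\le1$.

By (17) and (7), the inner products in the first term have the following properties:

- they are all nonnegative;
- they are at least $p\Lambda^{-16}$ when $i=l$;
- they are at most $\Lambda^{16}pe^{-\beta^2B^2/8}\le p\Lambda^{-100}$ when $y_i\ne y_l$.

We also have $\sum_l\lambda_l^2\ge\mathcal L^2/n$, $\epsilon_B\le p\Lambda^{-100}$ and $\Lambda^{32}p\le\Lambda^{-100}$. Using $e^{-m}\le1-m+m^2$ for $|m|\le1$,
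$$
\mathcal L_t\le\mathcal L-\sum_l\lambda_lm_l+\sum_l\lambda_lm_l^2\le\mathcal L-\eta kp\mathcal L^2\Big(\frac{\Lambda^{-16}}n-6\Lambda^{-100}\Big)\le\mathcal L-\eta\kappa\mathcal L^2 .
$$
So $1/\mathcal L_t\ge1/\mathcal L_{t-1}+\eta\kappa$, which completes the induction.

**Step 3: every training point has substantial weight nearby.** Fix $1\le t\le e^{\sqrt k}$ and a point $x_i$. Let $\alpha_l=\eta\sum_{t'<t}\lambda_l^{(t')}$, so that $\sum_l\alpha_l=A_t$. Define
$$
\ell=\ln(1+\eta\kappa t),\qquad U=k\Lambda^{16}\sum_l\alpha_l\,e^{-\psi(D(x_i,x_l))B^2}.
$$
By (14) and (17), $q_i^{(t')}\le U$ for all $t'\le t$. Hence $\alpha_i\ge\eta te^{-U}/n$. Since $U\ge k\Lambda^{16}p\,\alpha_i$, we obtain $Ue^U\ge\eta\kappa t$. As $e^{2U}-1\ge Ue^U$, it follows that $U\ge\ell/2$.

By (7) and (18), the points with $D(x_i,x_l)>\beta/4$ contribute to $U$ at most
$$
k\Lambda^{16}A_t\,p\,e^{-\beta^2B^2/128}\le2\Lambda^{33-78}\ell\le\ell/4 .
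$$
Therefore
$$
\sum_{l:\ D(x_i,x_l)\le\beta/4}\alpha_l\ \ge\ \frac{\ell}{4kp\Lambda^{16}}\ \ge\ \Lambda^{-34}A_t . \tag{19}
$$
By the separation assumption, all points in this sum have label $y_i$.

**Step 4: the sign of the output.** Let $x$ and $i$ be as in the second item, and let $D=D(x,x_i)$. The points in (19) satisfy $D(x,x_l)\le D+\beta/4\le\sqrt3$. All other points with label $y_i$ contribute nonnegatively to $y_i\Phi$ in (14). So (17) gives
$$
\frac{y_i\Phi(\theta^{(t)};x)}{kA_t}\ge\Lambda^{-50}e^{-\psi(D+\beta/4)B^2}-\Lambda^{16}e^{-\psi(D+\beta)B^2}.
$$
By (7), $\psi(D+\beta)-\psi(D+\beta/4)\ge\beta^2/9>66\xi$. Hence the right-hand side is positive. ∎

### E.2 Proofs of the corollaries

*Proof of Corollary 5.2.* Let $u=x/\sqrt d$ and $u_l=x_l/\sqrt d$. Suppose that $\|u-u_i\|\le(1-\varepsilon)\delta/2$, which is less than 1. Then $u\cdot u_i>0$, so $D(x,x_i)\le\sqrt2$. Also, $D(x,x_i)\le2\|u-u_i\|\le\delta$.

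If $y_l\ne y_i$, then $\|u-u_l\|\ge(1+\varepsilon)\delta/2$. Therefore
$$
D(x,x_l)^2-D(x,x_i)^2=\frac{\|u-u_l\|^2-\|u-u_i\|^2}{\|u\|}\ge\frac{\varepsilon\delta^2}2=3\beta\delta\ge2\beta D(x,x_i)+\beta^2 .
$$
So $D(x,x_l)\ge D(x,x_i)+\beta$, and Theorem 5.1 applies to $\sqrt d\,x/\|x\|$. This proves the second item.

If $\|u-u_i\|\le\xi$, the same argument applies, and $x$ itself lies in $\mathcal X$. This proves the first item. ∎

*Proof of Corollary 5.3.* With probability at least $1-1/d$, every cluster appears in the sample. By Gaussian concentration and a union bound, the following hold with probability $1-o(1)$ for the $n+1$ points:

- all norms are $(1+o(1))\sqrt d$;
- two points from the same cluster have cosine at least $1/2-o(1)$, so $D\le1+o(1)$;
- two points from different clusters have cosine at most $1/10+o(1)$, so $D\ge1.34-o(1)$.

A perturbation of norm at most $\xi\sqrt d/2$ keeps the test point in $\mathcal X$, and changes each $D$ by at most $2\xi$. Theorem 5.1 now applies, with $x_i$ taken from the cluster of the test point. ∎

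### E.3 Proof of Theorem 5.4

We use the notation of Appendix D. For an input $x$ with $\|x\|\le2\sqrt d$, let
$$
u=x/\sqrt d,\qquad\rho_l'=u_l\cdot u,\qquad\rho_l=\frac{\tilde x_l\cdot\tilde x}{\omega^2}=\frac{d\rho'_l+1}{d+1}.
$$
By (3),
$$
\Phi(\theta^{(t)};x)=\frac1\omega\sum_ly_l\,s_l\,F_l\big(u,(c_l-1)\rho_l\big). \tag{20}
$$
By Proposition D.2, all $s_l$ are comparable, and $|(c_l-1)\rho_l|\le2d$. By Lemma D.1, replacing the $F_l$ with the $\bar F_l$ changes them by at most $N/d^2$ in total. The next lemma estimates these expectations.

**Lemma E.1.** *Let $\|u\|\le2$, $c\ge1$ and $\rho\in\mathbb R$. Put $a=B^2/c$, $\rho'=u_l\cdot u$ and $\bar F=\bar F_l(u,(c-1)\rho)$.*

1. *If $\rho,\rho'\ge1-r$ with $0\le r\le1/2$, then $\bar F\gtrsim(N/a)\,e^{-4ra}$.*
2. *If $|\rho|,|\rho'|\le r$ with $0<r\le1/4$, then $\bar F\lesssim N(r/a)^2e^{-a/(8r)}+Nd^{-19}$.*
3. *If $c\ge2$, $\rho'\ge0$ and $\rho\ge4a$, then $\bar F\gtrsim N\rho/a$.*
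4. *If $|\rho|\le2$, then $\bar F\lesssim N(1+1/a)$.*

*Proof.* With $Y$ and $Z'$ as in Appendix D,
$$
\bar F=N\,\mathbb E\Big[\frac YB\,[T+Z']_+\Big],\qquad T=B(\rho'-1)+\frac YB\big(\rho'+(c-1)\rho\big).
$$
By Jensen's inequality, we may drop $Z'$ when proving lower bounds.

For the first item, $T\ge\frac c{2B}(Y-2ra)$. So $\bar F\ge\frac N{2a}\mathbb E\,Y[Y-2ra]_+$. Restrict to $Y\in[2ra+1,2ra+2]$. There $Y\le2B^2$, so (11) bounds the density from below by $e^{-4ra-4}$.

For the second item, $T+Z'\le(crY/B-B/4)+(Z'-B/2)$. Let $y_0=a/(4r)$. The first bracket contributes at most
$$
\frac{Nr}a\,\mathbb E\,Y[Y-y_0]_+\le\frac{2Nr}a(y_0+2)e^{-y_0}\lesssim\frac{Nr}{a\,y_0}e^{-y_0/2}.
$$
Since $Z'$ has variance at most 4, the second bracket contributes $O(Ne^{-B^2/32})=O(Nd^{-19})$.

For the third item, $T\ge\frac cB(\rho Y/2-a)\ge\frac{c\rho}{4B}$ whenever $Y\ge1$. This event has constant probability.

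For the fourth item, use $T+Z'\le B+2cY/B+|Z'|$ and (11). ∎

Write $a=a_t$. By (12), it suffices to prove that $\gamma\asymp\sqrt d\min\{1,\sqrt a\}$. Also by (12), we may assume $a\ge1/n$. Recall that $B^2/c_l\asymp a$ for every $l$.

**Lower bound.** Let $r=\varepsilon_1\min\{1,\sqrt a\}$ for a small absolute constant $\varepsilon_1$. Let $x=x_i+\Delta$ with $\|\Delta\|\le r\sqrt d$. Then $\rho_i,\rho_i'\ge1-r$.

For $l\ne i$, both $|\rho_l|$ and $|\rho_l'|$ are at most $r_l:=|u_l\cdot\Delta|/\sqrt d+\nu/d$. For large $d$,
$$
\sum_{l\ne i}r_l^2\le4r^2+\frac2{n\ln^2d}\le9r^2 .
$$
In particular, $r_l\le3r\le1/4$. By the first two items of Lemma E.1, there is an absolute constant $C_1$ such that
$$
\bar F_i\gtrsim\frac Na\,e^{-C_1ra},\qquad\sum_{l\ne i}\bar F_l\lesssim\frac{Nr^2}{a^2}\,e^{-a/(C_1r)}+\frac N{d^2}.
$$
Since $a\le B^2=625\ln d$, a small $\varepsilon_1$ ensures that $e^{-C_1ra}\ge\max\{1/d,\ e^{-a/(C_1r)}\}$.

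Now compare the $i$th term of (20) with all the other terms, including the approximation error. The ratio of the latter to the former is
$$
O(r^2/a+B^2/d)=O(\varepsilon_1^2)+o(1).
$$
For small $\varepsilon_1$ and large $d$, this is less than 1. Hence $y_i\Phi(\theta^{(t)};x)>0$, and $\gamma\ge r\sqrt d$.

**Upper bound.** We will fix large absolute constants $C_2,C_3$, then a small constant $a_0$, and finally $\varepsilon_0$. The bound $\gamma\le2\sqrt d$ always holds, and it suffices when $a\ge a_0$. So assume $a<a_0$.

Set $\rho=C_2a\le1$ and $m=\lceil C_3/\rho\rceil$. By (12), $m\le n/3$ if $\varepsilon_0$ is small. Fix any $i$, choose a set $M$ of $m$ points with label $-y_i$, and let
$$
x=x_i+\rho\sum_{l\in M}x_l .
$$
For small $a_0$,
$$
\|x-x_i\|^2\le2m\rho^2d\le4C_2C_3\,a\,d\le d .
$$

Since $m\rho\le2C_3$ and $\nu/d\le1/(n\ln d)$, for every $l\ne i$ we have
$$
\rho'_l=\rho\,\mathbf 1[l\in M]+O\big(C_3/(n\ln d)\big),
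$$
and the same estimate holds for $\rho_l$. Because $\rho\ge a\ge1/n$, the error is $o(\rho)$. We bound the terms of (20) in three groups.

- For $l\in M$, we have $\rho_l,\rho_l'\ge\rho/2$. If $C_2$ is large and $a_0$ is small, the third item of Lemma E.1 applies. It gives $\sum_{l\in M}\bar F_l\gtrsim mN\rho/a\ge C_3N/a$.
- By the fourth item, $\bar F_i\lesssim N/a$.
- By the second item, the remaining terms sum to $O\big(C_3^2N/(a^2n\ln^2d)\big)+O(N/d^2)=o(N/a)$.

The hidden constants in the first two groups do not depend on $C_3$. For large $C_3$, the points of $M$ therefore determine the sign of (20), and $y_i\Phi(\theta^{(t)};x)<0$. Hence $\gamma\le\|x-x_i\|\lesssim\sqrt{ad}$, which completes the proof. ∎
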